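\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sign}{\operatorname{sign}}

\title{The optimal recovery time of rank aggregation after a concept drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study streams of Mallows rankings of $n$ items whose modal ranking changes over time. The question is how many rankings must arrive after a drift before the new modal ranking can be returned with probability $1-\delta$. Irurozki, P\'erez, Lobo and Del Ser gave a bound, polynomial in $n$, for their uBorda algorithm and a drift that swaps two adjacent items.

We determine the optimal number of rankings, including its leading constant, for drifts of every size. One algorithm with linear memory attains it, knowing neither the times nor the sizes of the drifts. A matching lower bound holds even for algorithms that know both and store the whole stream. After a small drift among many items, the optimum is between two and four times smaller than the sample complexity of the best batch estimator. We also find the order of the recovery time of uBorda, which is optimal for bounded drifts and too large by a factor of $\log n$ for arbitrary ones.
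\end{abstract}

\section{INTRODUCTION}

Rank aggregation combines the rankings of $n$ items given by many voters into a single consensus. When the votes follow a Mallows model, the consensus to be found is the modal ranking of the model. An aggregation rule is then judged by the number of votes it needs to find that ranking with probability $1-\delta$.

In a data stream the votes arrive one at a time, only a summary can be stored, and the modal ranking may change without notice. Such a change is called a concept drift. The counterpart of sample complexity is the \emph{recovery time}: the number of votes that must follow a drift before the output is again correct with probability $1-\delta$.

Irurozki et al.~\cite{IPLD} introduced this problem together with uBorda, a Borda count that gives weight $\rho^t$ to the vote received $t$ steps ago and keeps only $n$ scores. Their main result (Theorem~5 of the arXiv version) concerns a single swap of two adjacent items $i,j$, and bounds the recovery time by
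\begin{equation}\label{eq:old}
\log_\rho\Big(\frac12-\frac{(1-\rho)^2}{\sqrt{1-\rho^2}}\,\frac{n\sqrt{0.5\log\delta^{-1}}}{\Delta_{ij}}\Big),
\end{equation}
where $\Delta_{ij}$ is the gap between the expected ranks of the two items. For fixed noise and confidence, \eqref{eq:old} is defined only if $1-\rho=O(n^{-2/3})$, so it grows polynomially in $n$.

\paragraph{Motivation}
A logarithmic bound can be obtained by running a batch estimator on a window of recent votes. This discards everything known before the drift, although most of it is still true when the drift is small. How much can the old votes help? Can they be used without knowing which parts of the ranking have changed, and with as little memory as uBorda?

\paragraph{Contributions}
Let $\theta$ be the concentration parameter, and suppose that the drifts have changed the order of at most $k$ pairs of items. Define
\begin{equation}\label{eq:T}
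T_k=\min_{0<s<1}\ \frac{s\log(n/\delta)+(1-s)\log(\min\{k,n\}/\delta)}{\log\cosh(\theta/2)-\log\cosh((s-\frac12)\theta)} .
\end{equation}
Our main result is that \emph{the optimal recovery time is $(1+o(1))T_k$} as $n/\delta\to\infty$, uniformly in $k$ and in $\theta\in(0,\bar\theta]$, for any fixed $\bar\theta$.
\begin{itemize}
\item We give an algorithm, \emph{backward majority} (bMajority), with $O(n/\eta^2)$ counters and recovery time at most $(1+\eta)T_k$ for all $k$ at once. Its guarantee covers any number of drifts (Theorem~\ref{thm:upper}). For large $n$, it is enough to know a fixed range that contains $\theta$ (Theorem~\ref{thm:unknown}).
\item We prove that every algorithm needs $(1-o(1))T_k$ rankings (Theorem~\ref{thm:lower}).
\item We show that the recovery time of uBorda with the best $\rho$ has order $\theta^{-2}\log(n/\delta)\log(1+\min\{k,n\})$ (Theorem~\ref{thm:uborda}). This replaces \eqref{eq:old} by a logarithmic bound, and shows that no choice of $\rho$ is optimal for large drifts.
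\end{itemize}

\paragraph{Related work}
For a stationary sample and fixed $\theta$, pairwise majority needs $O(\log(n/\delta))$ rankings, which is the optimal order~\cite{CPS}. Sima et al.~\cite{SRM} proved the same order for Borda. Huang et al.~\cite{HSY} study the threshold for exact recovery from a stationary sample, and their converse uses the independence of disjoint adjacent pairs, as ours does. We claim no novelty for the batch value $T_n$. We show that it is the most that batch results can give when applied to the votes that follow a drift. Locating items by their average rank and then refining locally is an idea of Braverman and Mossel~\cite{BM}.

Under drift, Mazzetto and Upfal~\cite{MU} choose a window adaptively, and Gafni et al.~\cite{GIZ} track a mean through multiple change points. These works give rates for other losses. Change points in pairwise comparisons are located in~\cite{LWR}, and evolving orders are tracked by noiseless queries in~\cite{AKMU}. We know of no earlier result that gives the recovery time as a function of the size of the drift.

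Several of our tools are classical. Sequential procedures are run backward in time for change detection in~\cite{SR}. Our stopping boundary is of the kind studied by Schwarz~\cite{Sch}. The trade-off between the two error exponents of a test goes back to Hoeffding~\cite{Hoe}, and we use the tilting converse of Shannon, Gallager and Berlekamp~\cite{SGB}. As $\theta\to0$, \eqref{eq:T} takes the form of the threshold for exact variable selection in Gaussian noise~\cite{BNST}.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} presents bMajority and proves that it is optimal. Section~\ref{sec:uborda} analyzes uBorda, and Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES AND NOTATION}\label{sec:prelim}

A ranking is a permutation $\sigma$ of $[n]$, where $\sigma(i)$ is the position of item $i$. The Kendall distance $d(\sigma,\pi)$ is the number of pairs that $\sigma$ and $\pi$ order differently. The Mallows model $MM(\pi,\theta)$ gives $\sigma$ a probability proportional to $e^{-\theta d(\sigma,\pi)}$. The Borda ranking of a sample sorts the items by the sum of their positions, with ties broken arbitrarily.

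Throughout, $n\ge2$, $0<\delta\le1/2$ and $0<\theta\le\bar\theta$, where $\bar\theta$ is arbitrary and fixed. The letters $c,C$ denote positive constants that depend only on $\bar\theta$ and may change from line to line. We write
\[
a=\log\frac n\delta,\qquad b_k=\log\frac{\min\{k,n\}}\delta,\qquad p=\frac1{1+e^{-\theta}},\qquad K=\theta\tanh\frac\theta2,\qquad w=\min\Big\{n,\frac1\theta\Big\}.
\]
Note that $c\theta^2\le K\le\theta^2/2$. We use three known facts.

\begin{lem}[\cite{Mal,FV,BP}]\label{lem:known}
Let $\sigma\sim MM(\mathrm{id},\theta)$.
\begin{enumerate}
\item[(i)] The probability that $\sigma(i)<\sigma(i+r)$ is $p_r(\theta)=\frac{r+1}{1-e^{-\theta(r+1)}}-\frac r{1-e^{-\theta r}}$.
\item[(ii)] The counts $V_i=|\{j>i:\sigma(j)<\sigma(i)\}|$ and $V_i'=|\{j<i:\sigma(j)>\sigma(i)\}|$ take the value $v$ with probability proportional to $e^{-\theta v}$, on $\{0,\dots,n-i\}$ and $\{0,\dots,i-1\}$ respectively.
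\item[(iii)] The relative orders that $\sigma$ induces on two disjoint intervals of items are independent.
\end{enumerate}
\end{lem}

By (i), $p_r(\theta)=\int_r^{r+1}f'(\theta x)\,dx$ for the convex function $f(y)=y/(1-e^{-y})$. Hence $p_r(\theta)$ is nondecreasing in $r$ and in $\theta$. Also $p_1(\theta)=p$ and $1-p_r(\theta)\le r/(e^{\theta r}-1)$.

For lower bounds we use the $N=\lfloor n/2\rfloor\ge n/3$ disjoint pairs $\{2j-1,2j\}$. For $U\subseteq[N]$, let $\pi^U$ be the identity with the pairs indexed by $U$ swapped. Let $\Gamma(\sigma)$ be the list of the unordered sets $\{\sigma(2j-1),\sigma(2j)\}$, and let $X_j(\sigma)=\sign(\sigma(2j)-\sigma(2j-1))$.

\begin{lem}\label{lem:pairs}
Under $MM(\pi^U,\theta)$, the variables $\Gamma,X_1,\dots,X_N$ are independent, and the law of $\Gamma$ does not depend on $U$. Moreover, $P(X_j=1)$ equals $p$ for $j\notin U$ and $1-p$ for $j\in U$.
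\end{lem}
\begin{proof}
The map $\sigma\mapsto(\Gamma,X_1,\dots,X_N)$ is a bijection onto a product set. In $\pi^U$, an item outside a pair lies on the same side of both its members, and this side does not depend on $U$. So $d(\sigma,\pi^U)$ is a function of $\Gamma$ alone, plus the number of signs $X_j$ that disagree with $\pi^U$.
\end{proof}

\subsection{Measuring drifts and recovery}

We use the evolving Mallows model (EMM) of~\cite{IPLD}. Time is counted backward, so $\sigma_0$ is the newest ranking. The rankings $\sigma_t\sim MM(\pi_t,\theta_t)$ are independent, and the target is $\pi_0$.

For $k\ge1$, let $\cE(k,m)$ be the class of infinite EMMs such that $\theta_t=\theta$ for all $t$, $\pi_t=\pi_0$ for $t<m$, and at most $k$ pairs of items are ordered differently from $\pi_0$ by some $\pi_t$. This class contains the stationary streams, and the streams with one drift of Kendall distance at most $k$ that occurred at least $m$ steps ago. The setting of \eqref{eq:old} lies in $\cE(1,m)$. For $k\ge\binom n2$ the past modal rankings are arbitrary.

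The \emph{recovery time} of an algorithm for drifts of size $k$ is the least $m$ such that it returns $\pi_0$ with probability at least $1-\delta$ on every stream in $\cE(k,m)$.

Our upper bound uses a finer description of the past. The \emph{age} of item $i$ is the largest $m\le\infty$ such that at least $m$ rankings have been received and $\pi_0,\dots,\pi_{m-1}$ agree on every pair that contains $i$. In $\cE(k,m)$ all ages are at least $m$, and at most $2k$ of them are finite.

\subsection{The threshold function}

For $s\in[0,1]$, $x>0$ and $0\le y\le x$, let
\[
\varphi(s)=-\log\big(p^s(1-p)^{1-s}+p^{1-s}(1-p)^s\big)=\log\frac{\cosh(\theta/2)}{\cosh((s-\frac12)\theta)},
\qquad
M(x,y)=\inf_{0<s<1}\frac{sx+(1-s)y}{\varphi(s)} .
\]
Thus $T_k=M(a,b_k)$. The function $M$ is homogeneous of degree one and nondecreasing in each argument. The infimum is attained when $y>0$.

\begin{lem}\label{lem:M}
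\begin{enumerate}
\item[(i)] $\theta^2M(x,y)$ is nondecreasing in $\theta$, and
\[
2(\sqrt x+\sqrt y)^2\le\theta^2M(x,y)\le2\cosh^2(\theta/2)\,(\sqrt x+\sqrt y)^2 .
\]
In particular, $2a/\theta^2\le T_k\le Ca/\theta^2$.
\item[(ii)] $M(x,0)=x/K$ and $M(x,x)=x/\log\cosh(\theta/2)$.
\item[(iii)] If $0<\epsilon\le c$, then $M(x+\epsilon^2x,\,y+\epsilon^2x)\le(1+C\epsilon)M(x,y)$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\varphi(0)=\varphi(1)=0$ and $-\varphi''(s)/\theta^2=\cosh^{-2}((s-\frac12)\theta)$. The last expression is nonincreasing in $\theta$ and lies in $[\cosh^{-2}(\theta/2),1]$. A concave function that vanishes at $0$ and $1$ is nonnegative. Applying this to differences, $\varphi(s)/\theta^2$ is nonincreasing in $\theta$ and lies between $\cosh^{-2}(\theta/2)s(1-s)/2$ and $s(1-s)/2$. Since $\inf_s(\frac x{1-s}+\frac ys)=(\sqrt x+\sqrt y)^2$, (i) follows.

As $\varphi'(0)=K$, we also have $K-s\theta^2/2\le\varphi(s)/s\le K$. Together with $\max\varphi=\varphi(\frac12)$, this gives (ii).

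For (iii), the symmetry $\varphi(s)=\varphi(1-s)$ and $x\ge y$ let us restrict the infimum to $s\le\frac12$. Given such an $s$, put $s'=\max\{s,\epsilon\}$. The bounds on $\varphi(s)/s$ give $\varphi(s')/s'\ge(1-C\epsilon)\varphi(s)/s$. Hence
\[
M(x+\epsilon^2x,y+\epsilon^2x)\le\frac{x+y(1-s')/s'+\epsilon^2x/s'}{\varphi(s')/s'}\le\frac{1+\epsilon}{1-C\epsilon}\cdot\frac{x+y(1-s)/s}{\varphi(s)/s}.
\]
Take the infimum over $s$.
\end{proof}

\section{BACKWARD MAJORITY FOR STREAMING DATA}\label{sec:main}

The algorithm reads the votes on each pair from the newest to the oldest, and stops as soon as they are conclusive. Each pair thus chooses its own window. Doing this for all pairs would take quadratic memory, so a Borda count over a short block is used to select $O(n)$ pairs whose order is in doubt.

Given an accuracy $\eta\in(0,1)$, set
\[
\ell=\Big\lceil\frac{\eta a}{2\theta^2}\Big\rceil,\qquad R=\Big\lceil\frac4{c_0\eta}\Big\rceil,\qquad A=a+2\log a,\qquad J=\Big\lceil\frac{M(A,A)}\ell\Big\rceil ,
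\]
where $c_1=\min\{2^{-13},1/(16\bar\theta)\}$ and $c_0=c_1/64$. Both $R$ and $J$ are at most $C/\eta$. The stopping boundary after $u$ votes is
\begin{equation}\label{eq:h}
h(u)=\max\Big\{0,\ \min_{0<s\le1}\frac{A-u\varphi(s)}{s\theta}\Big\}.
\end{equation}

The stream is cut into blocks of $\ell$ rankings as it arrives. The completed blocks are numbered $0,1,\dots$ from the newest, and $\beta_v$ is the Borda ranking of block $v$. The algorithm \emph{bMajority} is as follows.
\begin{enumerate}
\item While a block arrives, accumulate its Borda scores. Also accumulate its margin $\sum_t\sign(\sigma_t(j)-\sigma_t(i))$ for each pair $i,j$ at most $6R$ positions apart in the Borda ranking of the preceding block. Write $Y_v(i,j)$ for the margin in block $v$, read as $0$ if it was not recorded. Keep only $Y_0,\dots,Y_{J-1}$ and $\beta_0,\dots,\beta_J$.
\item When a block is completed, orient every pair. If $|\beta_0(i)-\beta_0(j)|>2R$, follow $\beta_0$. Otherwise, let $S_v=Y_0(i,j)+\dots+Y_{v-1}(i,j)$, find the first $v\in[J]$ with $|S_v|>h(v\ell)$, and prefer $i$ exactly when $S_v>0$. If there is no such $v$, follow $\beta_0$.
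\item Sort the items by the number of pairs they lose. Output this ranking until the next block is completed.
\end{enumerate}
The memory is $O(nRJ)=O(n/\eta^2)$ counters of $O(\log(nJ\ell))$ bits. The number of counters does not grow with $1/\theta$, $1/\delta$ or the length of the stream. The time per ranking is $O(n\log n+n/\eta^2)$, since item $i$ loses exactly $\max\{0,\beta_0(i)-2R-1\}$ of its distant pairs.

\subsection{Sample complexity for locating an item}

We first bound the signal and the noise in a Borda score, uniformly in $n$ and $\theta$. The scale $w$ takes the place of the range $n$ in \eqref{eq:old}.

\begin{lem}\label{lem:gap}
Let $\sigma\sim MM(\pi,\theta')$ with $\theta'\ge\theta$. Let $\pi(j)-\pi(i)=r\ge1$ and $D=\sigma(j)-\sigma(i)$.
\begin{enumerate}
\item[(i)] $\E D\ge r\theta w/16$.
\item[(ii)] $\operatorname{Var}D\le128w^2$, and $\E e^{\lambda(D-\E D)}\le e^{128w^2\lambda^2}$ for $|\lambda|\le1/(16w)$.
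\item[(iii)] If $\theta'=\theta$, then $\E|D|\le Crw$, $\E D\le Cr\theta w$, and $P(|D|\le z)\le4z/w$ for all $z\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
Relabel so that $\pi=\mathrm{id}$, and let $H=\sum_{v=0}^{n-1}e^{-\theta'v}$. Condition on the relative order of the items other than $i$. Neighbouring positions for $i$ then have probabilities in ratio $e^{\pm\theta'}$, so no position has probability above $1/H$. Distinct positions give distinct nonzero integer values of $D$. Therefore $P(|D|\le z)\le2z/H$, and integrating the tail gives $\E|D|\ge H/4$.

If $r=1$, exchanging $i$ and $j$ changes the sign of $D$ and changes $d(\sigma,\pi)$ by one. Hence
\begin{equation}\label{eq:tanh}
\E D=\tanh(\theta'/2)\,\E|D|\ge\frac{1-e^{-n\theta'}}{4(1+e^{-\theta'})}\ge\frac{\min\{1,n\theta\}}{16}=\frac{\theta w}{16}.
\end{equation}
Summing over consecutive items gives (i).

We have $\sigma(i)=i+V_i-V_i'$. By Lemma~\ref{lem:known}(ii), each such count $V$ satisfies $V<n$ and $P(V\ge z)\le e^{-\theta z}$. So $\E V^q\le q!\,w^q$ for all integers $q\ge1$. Minkowski's inequality gives $\E|D-\E D|^q\le q!\,(8w)^q$. This bounds the variance, and for $|\lambda|\le1/(16w)$ it gives
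\[
\E e^{\lambda(D-\E D)}\le1+\sum_{q\ge2}(8w|\lambda|)^q\le1+128w^2\lambda^2 .
\]
Finally, let $\theta'=\theta$. Then $\E|D|\le r+4w\le Crw$. The equality in \eqref{eq:tanh}, summed over consecutive items, gives $\E D\le Cr\theta w$. The last claim follows from $H\ge(1-e^{-n\theta})/\theta\ge w/2$.
\end{proof}

The next lemma shows that Borda locates an item that takes no part in any drift, however the other items move.

\begin{lem}\label{lem:locate}
Let $\beta$ be the Borda ranking of $\ell$ independent rankings $\sigma_t\sim MM(\pi_t,\theta_t)$ with $\theta_t\ge\theta$. Suppose that each of these $\pi_t$ agrees with $\pi_0$ on every pair that contains $i$. Then
\[
P\big(|\beta(i)-\pi_0(i)|>R\big)\le2\sum_{r>R}e^{-c_0\ell\theta^2r}.
\]
\end{lem}
\begin{proof}
The set of items behind $i$ is the same in every $\pi_t$. List them as $j_1,j_2,\dots$ in increasing order of $\sum_t\pi_t(j)$. For each $t$, the numbers $\pi_t(j_1)-\pi_t(i),\dots,\pi_t(j_r)-\pi_t(i)$ are distinct positive integers, so their average is at least $r/2$. Since $j_r$ has the largest sum among $j_1,\dots,j_r$, we get $\sum_t(\pi_t(j_r)-\pi_t(i))\ge\ell r/2$.

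By Lemma~\ref{lem:gap}(i), $Z_r=\sum_t(\sigma_t(j_r)-\sigma_t(i))$ has mean at least $\ell r\theta w/32$. Lemma~\ref{lem:gap}(ii) with $\lambda=-c_1\theta/w$ gives
\[
P(Z_r\le0)\le\exp\big(-c_1\ell\theta^2r/32+128c_1^2\ell\theta^2\big)\le e^{-c_0\ell\theta^2r}.
\]
If $\beta(i)>\pi_0(i)+R$, then more than $R$ of the items $j_r$ precede $i$ in $\beta$, so $Z_r\le0$ for some $r>R$. The other direction is symmetric.
\end{proof}

\subsection{Sample complexity for exact recovery with high probability}

The boundary \eqref{eq:h} is chosen so that a wrong decision is very unlikely at every sample size. Subject to this, a correct decision comes as early as possible. The point of the next lemma is that the same boundary works for every value of $B$.

\begin{lem}\label{lem:test}
Let $S$ be a sum of $u$ independent signs, each equal to $+1$ with probability at least $p$. Then $P(S\le-h(u))\le e^{-A}$. If $0<B\le A$ and $u\ge M(A,B)$, then also $P(S\le h(u))\le e^{-B}$.
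\end{lem}
\begin{proof}
For $s\in[0,1]$, each sign $X$ satisfies $\E e^{-s\theta X}\le pe^{-s\theta}+(1-p)e^{s\theta}=e^{-\varphi(s)}$. Thus, for all real $z$,
\begin{equation}\label{eq:chernoff}
P(S\le z)\le\exp(s\theta z-u\varphi(s)).
\end{equation}
Taking $z=-h(u)$ and the minimizer in \eqref{eq:h} proves the first claim. It also proves the second when $h(u)=0$.

If $h(u)>0$, let $s$ attain $M(A,B)$, so that $u\varphi(s)\ge sA+(1-s)B$. Using $1-s$ in \eqref{eq:h} gives $\theta h(u)\le(A-u\varphi(s))/(1-s)$. With $z=h(u)$, the exponent in \eqref{eq:chernoff} is then at most $(sA-u\varphi(s))/(1-s)\le-B$.
\end{proof}

We can now prove the main upper bound.

\begin{thm}\label{thm:upper}
For each $\eta\in(0,1)$ there is $a_0=a_0(\eta,\bar\theta)$ such that the following holds when $\log(n/\delta)\ge a_0$. Take any finite or infinite EMM with $\theta_t\ge\theta$ for all $t$, and let $m_1\le\dots\le m_n$ be the ages of its items. If
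\begin{equation}\label{eq:ages}
m_r\ge(1+\eta)\,T_{\lceil r/2\rceil}\qquad\text{for } r=1,\dots,n,
\end{equation}
then bMajority returns $\pi_0$ with probability at least $1-\delta$. In particular, for every $k$ it does so on all of $\cE(k,m)$ whenever $m\ge(1+\eta)T_k$.
\end{thm}
\begin{proof}
Name the items so that item $r$ has age $m_r$. Let $B_r=b_{\lceil r/2\rceil}+2\log a\le A$ and $J_r=\lceil M(A,B_r)/\ell\rceil$. Then $1\le J_1\le\dots\le J_n\le J$. Write $T=T_{\lceil r/2\rceil}$, and recall that $T\ge2a/\theta^2\ge2a/\bar\theta^2$. For large $a$, Lemma~\ref{lem:M}(iii) gives
\[
(J_r+2)\ell\le M(A,B_r)+3\ell\le\Big(1+C\sqrt{\tfrac{\log a}a}\Big)T+\tfrac34\eta T+3\le m_r .
\]
The unfinished block has fewer than $\ell$ rankings. So blocks $0,\dots,J_r$ exist, and their modal rankings agree with $\pi_0$ on every pair that contains $r$. We exclude two bad events.

The first is that $|\beta_v(r)-\pi_0(r)|>R$ for some $r$ and some $0\le v\le J_r$. Since $c_0\ell\theta^2R\ge2a$, Lemma~\ref{lem:locate} bounds its probability by
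\[
n(J+1)\,\frac{2e^{-2a}}{e^{c_0\eta a/2}-1}=\delta\,\frac{2(J+1)e^{-a}}{e^{c_0\eta a/2}-1}.
\]

For the second, take items $r<r'$ with $|\pi_0(r)-\pi_0(r')|\le4R$. Let $\tilde S_v$ be the margin in favour of their order in $\pi_0$, summed over all the rankings of blocks $0,\dots,v-1$, whether or not it was recorded. For $v\le J_r$, this is a sum of $v\ell$ independent signs, each equal to $+1$ with probability at least $p$. Call the pair \emph{bad} if $\tilde S_v\le-h(v\ell)$ for some $1\le v\le J_r$, or if $\tilde S_{J_r}\le h(J_r\ell)$. By Lemma~\ref{lem:test}, this has probability at most
\[
Je^{-A}+e^{-B_r}\le\frac{(J+1)\,\delta}{a^2\lceil r/2\rceil}.
\]
Each $r$ has at most $8R$ partners $r'$, and $\sum_{r\le n}1/\lceil r/2\rceil\le2(1+a)$. So a bad pair exists with probability at most $16R(J+1)(1+a)\delta/a^2$. As $R,J\le C/\eta$, the two bad events together have probability at most $\delta$ for large $a$.

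Suppose that neither occurs, and take any $r<r'$. Both items are within $R$ of their true positions in each of $\beta_0,\dots,\beta_{J_r}$. If they are more than $2R$ apart in $\beta_0$, then $\beta_0$ orders them correctly. Otherwise they are at most $4R$ apart in $\pi_0$, and hence at most $6R$ apart in $\beta_1,\dots,\beta_{J_r}$. Their margins were therefore recorded in blocks $0,\dots,J_r-1$, and the algorithm sees $\tilde S_1,\dots,\tilde S_{J_r}$. As the pair is not bad, the scan stops by step $J_r$ with the correct sign. So every pair is oriented as in $\pi_0$, and the output is $\pi_0$.

In $\cE(k,m)$ we have $m_r\ge m$ for $r\le2k$ and $m_r=\infty$ for $r>2k$. This gives the last claim.
\end{proof}

Condition \eqref{eq:ages} also covers streams that never stop drifting. Since $b_q\le qb_1$, we have $T_q\le qT_1$. Hence \eqref{eq:ages} holds for an unending sequence of adjacent swaps, as soon as each swap is followed by at least $(1+\eta)T_1$ rankings without a drift. Drifts of this kind are used in the experiments of~\cite{IPLD}.

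\subsection{Optimality of the recovery time}

The next result applies to any randomized algorithm. It may store the whole stream, and it may know $\theta$, $k$, $m$ and the modal ranking before the drift.

\begin{thm}\label{thm:lower}
If an algorithm returns $\pi_0$ with probability at least $1-\delta$ on every stream in $\cE(k,m)$, then
\[
m\ge\big(1-C\log^{-1/4}(n/\delta)\big)\,T_k .
\]
\end{thm}
\begin{proof}
We may assume that $a$ is large and that $m\le T_k$, so that $\theta\sqrt m\le C\sqrt a$. For $U\subseteq[N]$ with $|U|\le k$, let $P_U$ be the stream with $\pi_t=\pi^U$ for $t<m$ and $\pi_t=\mathrm{id}$ for $t\ge m$. Let $Q_0$ and $Q_1$ be the laws of $m$ independent signs that equal $+1$ with probability $p$ and $1-p$, respectively. By Lemma~\ref{lem:pairs}, the data consist of $N$ independent sign vectors and an independent part whose law does not depend on $U$. The $j$th vector has law $Q_1$ if $j\in U$, and $Q_0$ otherwise.

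We derive two randomized tests of $Q_0$ against $Q_1$. Their error probabilities under $Q_0$ and $Q_1$ are denoted by $\alpha_0$ and $\alpha_1$.

\emph{First test.} Under $P_\emptyset$, some $\pi^{\{j\}}$ is output with probability at most $\delta/N$. Under $P_{\{j\}}$ it is output with probability at least $1-\delta$. Simulating all the data except the $j$th vector gives a test with
\begin{equation}\label{eq:test1}
\alpha_0\le3e^{-a},\qquad\alpha_1\le1/2 .
\end{equation}

\emph{Second test.} Let $\kappa=\min\{k,N\}$ and $g=\lfloor N/\kappa\rfloor$. Then $\kappa\ge\min\{k,n\}/3$ and $\kappa g\ge n/6$. Form $\kappa$ disjoint groups of $g$ pairs. Independently in each group, put no pair in $U$ with probability $1/2$, and otherwise put in one uniformly chosen pair. The posterior of $U$ is a product over the groups. So the largest probability of finding $U$ is $(1-\epsilon)^\kappa$, where $\epsilon$ is the least error probability for one group. From $(1-\epsilon)^\kappa\ge1-\delta$ we get $\epsilon\le2\delta/\kappa$. An optimal rule $\hat\jmath$ for one group satisfies
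\[
2\epsilon=\sum_{j\text{ in the group}}\Big(P_\emptyset(\hat\jmath=j)+\frac1gP_{\{j\}}(\hat\jmath\ne j)\Big).
\]
One of the $g$ terms is at most $2\epsilon/g$. It gives a test with
\begin{equation}\label{eq:test2}
\alpha_0\le\frac{4\delta}{\kappa g}\le24e^{-a},\qquad\alpha_1\le\frac{4\delta}\kappa\le12e^{-b_k}.
\end{equation}

\emph{Change of measure.} Put $z=2\theta\sqrt m+4\le C\sqrt a$, $x=a-z\ge a/2$ and $y=\max\{b_k-z,0\}$. We claim that $m>M(x,y)$. Suppose instead that $m\le M(x,y)$.

The log-likelihood ratio $\Lambda=\log(dQ_1/dQ_0)$ is a sum of $m$ terms $\pm\theta$. For $s\in[0,1)$, define a product probability measure $Q$ by the equivalent formulas
\[
\frac{dQ}{dQ_0}=e^{(1-s)\Lambda+m\varphi(s)},\qquad\frac{dQ}{dQ_1}=e^{-s\Lambda+m\varphi(s)}.
\]
Under $Q$, $\Lambda$ has mean $m\varphi'(s)$ and variance at most $m\theta^2$. So $G=\{|\Lambda-m\varphi'(s)|\le2\theta\sqrt m\}$ has $Q(G)\ge3/4$.

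If $y>0$, let $s$ attain $M=M(x,y)$. Then $sx+(1-s)y=M\varphi(s)$, and the first-order condition is $x-y=M\varphi'(s)$. Solving these equations gives
\[
\varphi(s)+(1-s)\varphi'(s)=x/M,\qquad\varphi(s)-s\varphi'(s)=y/M .
\]
As $m\le M$, on $G$ we have $dQ/dQ_0\le e^{a-4}$ and $dQ/dQ_1\le e^{b_k-4}$. Splitting $G$ according to the decision of the test \eqref{eq:test2} gives $3/4\le\alpha_0e^{a-4}+\alpha_1e^{b_k-4}\le36e^{-4}$, which is false.

If $y=0$, take $s=0$, so that $Q=Q_1$. Now $mK\le x$, so again $dQ/dQ_0\le e^{a-4}$ on $G$. The test \eqref{eq:test1} gives $3/4\le3e^{-4}+1/2$, which is false too.

This proves the claim. By Lemma~\ref{lem:M}(iii) with $\epsilon^2=z/x$,
\[
T_k\le M(x+z,y+z)\le(1+Ca^{-1/4})M(x,y)\le(1+Ca^{-1/4})\,m .\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal recovery time is $(1+o(1))T_k$. For fixed $\delta$ and $n\to\infty$, Lemma~\ref{lem:M} gives
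\[
T_k\sim\frac{\log n}{\theta\tanh(\theta/2)}\quad\text{if }k=n^{o(1)},\qquad\qquad T_k\sim\frac{\log n}{\log\cosh(\theta/2)}\quad\text{if }k\ge n .
\]
In between, if $k=n^\gamma$ with $0\le\gamma\le1$ and $\theta\to0$, then $T_k\sim2(1+\sqrt\gamma)^2\theta^{-2}\log n$.

Consider an estimator that is told the time of the drift and uses only the $m$ rankings that follow it. If it succeeds on stationary streams, it succeeds for every past, so Theorem~\ref{thm:lower} forces $m\ge(1-o(1))T_n$. This covers every batch rule, including Kemeny's, restarted by a perfect drift detector. Since $\tanh$ is increasing and concave on $[0,\infty)$, the quantity $\log\cosh(\theta/2)=\int_0^{\theta/2}\tanh$ lies between $K/4$ and $K/2$. So for $k=n^{o(1)}$ and fixed $\delta$, even the best of these methods is slower than the optimum by a factor between $2$ and $4$.

\subsection{Unknown value of $\theta$}

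The parameters of bMajority depend on $\theta$, or on a lower bound for it. When there are many items, $\theta$ can be learned from the stream at no cost in the leading constant.

\begin{thm}\label{thm:unknown}
Fix $\eta\in(0,1)$ and $0<\underline\theta\le\bar\theta$. For all large enough $n$ and every $\delta\le1/2$, there is an algorithm with $O(n)$ counters and time $O(n\log n)$ per ranking that has the following property. For every $\theta\in[\underline\theta,\bar\theta]$ and every $k$, it returns $\pi_0$ with probability at least $1-\delta$ on all of $\cE(k,m)$ whenever $m\ge(1+\eta)T_k$.
\end{thm}
\begin{proof}
In this proof, constants may also depend on $\underline\theta$. Define $\epsilon$ by $(1+\epsilon)^8=1+\eta$. For two independent rankings $\sigma,\sigma'\sim MM(\pi,\theta)$, the mean
\[
F(\theta)=\E\,d(\sigma,\sigma')=\sum_{r=1}^{n-1}2(n-r)\,p_r(\theta)(1-p_r(\theta))
\]
does not depend on $\pi$. Every term is nonincreasing in $\theta$. The term $r=1$ shows that $F(\theta)$ is at distance at least $c\epsilon n$ from both ends of the open interval $I=\big(F(\theta(1+\epsilon)),\,F(\theta/(1+\epsilon))\big)$.

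Take $\pi=\mathrm{id}$ and write $d(\sigma,\sigma')$ as a sum of indicators over the pairs $\{i,i+r\}$. Such an indicator has mean at most $2(1-p_r)\le Ce^{-cr}$. By Lemma~\ref{lem:known}(iii), two indicators are independent unless their intervals meet. At most $n(r+r'+1)$ pairs of intervals of lengths $r,r'$ meet, and each has covariance at most $Ce^{-c\max\{r,r'\}}$. Thus $\operatorname{Var}d(\sigma,\sigma')\le Cn$, and $d(\sigma,\sigma')\notin I$ with probability at most $C/(n\epsilon^2)$.

Let $\vartheta_q=\underline\theta(1+\epsilon)^q$. For each integer $q\ge-2$ with $\vartheta_q\le\bar\theta$, run a copy of bMajority with parameters $(\vartheta_q,\delta/4,\epsilon)$. Separately, cut the stream into blocks of $2\ell'$ rankings, where $\ell'=\lceil\epsilon a/\bar\theta^2\rceil$. Pair off consecutive rankings in each such block to get $\ell'$ distances. Say that $q$ \emph{passes} if more than half of the distances in the last completed block are at most $F(\vartheta_{q+1})$. Output the ranking of the copy with the largest passing $q$, or of any copy if none passes. This takes one more stored ranking and $O(1)$ more counters, and each distance is computed in time $O(n\log n)$.

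For large $n$ we have $4\ell'\le2a/\bar\theta^2\le m$, so the last completed block follows the last drift. The probability that at least half of its distances fall outside $I$ is at most $(4C/(n\epsilon^2))^{\ell'/2}\le e^{-a}\le\delta/4$. Outside this event, every $q$ with $\vartheta_q>\theta$ fails, and every $q$ with $\vartheta_q\le\theta/(1+\epsilon)^2$ passes. So the chosen value is one of the three grid points in $(\theta/(1+\epsilon)^3,\theta]$.

Theorem~\ref{thm:upper} applies to each of these three copies. By Lemma~\ref{lem:M}(i) and (iii), each needs at most $(1+\epsilon)^7M(a+\log4,b_k+\log4)\le(1+\epsilon)^8T_k$ rankings. So each fails with probability at most $\delta/4$, and the total failure probability is at most $\delta$.
\end{proof}

\section{THE RECOVERY TIME OF UNBALANCED BORDA}\label{sec:uborda}

We return to the algorithm of~\cite{IPLD}. For $\rho\in(0,1)$, uBorda sorts the items by $\sum_{t\ge0}\nu_t\sigma_t(i)$, where $\nu_t=(1-\rho)\rho^t$. Its memory $1/(1-\rho)$ must be long enough to average out the noise. It then needs about $\log k$ such periods to forget an item that has moved by $k$ positions.

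\begin{thm}\label{thm:uborda}
Let $\log(n/\delta)\ge C$, and put $W_k=\theta^{-2}\log(n/\delta)\log(1+\min\{k,n\})$.
\begin{enumerate}
\item[(i)] With $\rho=1-c_0\theta^2/\log(n/\delta)$, the recovery time of uBorda is at most $CW_k$ for every $k$.
\item[(ii)] For every $\rho\in(0,1)$ and every $k$, it is at least $cW_k$.
\end{enumerate}
\end{thm}
\begin{proof}
For items with $\pi_0(j)=\pi_0(i)+1$, write $D_t=\sigma_t(j)-\sigma_t(i)$ and $Z=\sum_t\nu_tD_t$. The output is correct if $Z>0$ for all $n-1$ such pairs, and wrong if $Z<0$ for one of them. Note that $\sum_t\nu_t^2\le1-\rho$. Let $\kappa=\min\{k,n-1\}$.

(i) If $\pi_t(i)-\pi_t(j)=r>0$, then $\pi_t$ disagrees with $\pi_0$ on $\{i,j\}$, and on one more pair for each item between them. So $r\le\kappa$. By Lemma~\ref{lem:gap},
\[
\E Z\ge(1-\rho^m)\theta w/16-C\rho^m\kappa\theta w .
\]
This is at least $\theta w/32$ once $m\ge C\log(1+\kappa)/(1-\rho)$. Apply Lemma~\ref{lem:gap}(ii) to each $D_t$ with $\lambda=-c_1\theta\rho^t/w$. We obtain
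\[
P(Z\le0)\le\exp\Big(\frac{-c_1\theta^2/32+128c_1^2\theta^2}{1-\rho}\Big)\le\exp\Big(-\frac{c_0\theta^2}{1-\rho}\Big)=\frac\delta n ,
\]
and a union bound proves (i).

(ii) Suppose that uBorda succeeds on $\cE(k,m)$. We first show that
\begin{equation}\label{eq:rho}
1-\rho\le C\theta^2/a .
\end{equation}
Take the stationary stream with modal ranking $\mathrm{id}$, and the $N$ pairs of Lemma~\ref{lem:pairs}. Let $L=\lceil C_1/(1-\rho)\rceil$ for a large constant $C_1$. Call a pair \emph{exposed} if $\sum_{t<L}\nu_t|D_t|\ge\sum_{t\ge L}\nu_t|D_t|$.

By Lemma~\ref{lem:gap}(iii), $P(|D_t|\le w/160)\le1/40$. By Markov's inequality, with probability at least $0.95$ the indices $t<L$ with $|D_t|\le w/160$ carry at most half of the weight $1-\rho^L$. The first sum is then at least $(1-\rho^L)w/320$. With probability at least $0.95$, the second sum is at most $Cw\rho^L$. Since $\rho^L\le e^{-C_1}$, each pair is exposed with probability at least $0.9$. Hence, with probability at least $0.8$, at least $N/2$ pairs are exposed.

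Condition on all the $\Gamma(\sigma_t)$. This fixes every $|D_t|$, and leaves the signs independent across times and pairs, each with mean $2p-1$. For an exposed pair, let $P'$ be the law in which its signs for $t<L$ have mean $1-2p$ instead. Then $\E'Z\le0$. The variable $Z_0=Z-\E'Z$ is a weighted sum of independent centred signs, and $p(1-p)\ge c$. So $\|Z_0\|_4\le C\|Z_0\|_2$ under $P'$, and H\"older's inequality gives $\|Z_0\|_1\ge c\|Z_0\|_2$. Also $\|Z_0\|_1\le2\|Z_0\|_2P'(Z_0<0)^{1/2}$ by the Cauchy--Schwarz inequality. It follows that $P'(Z<0)\ge c$.

The relative entropy of $P'$ with respect to the true conditional law $P$ is $LK$. Data processing gives $P'(Z<0)\log(1/P(Z<0))\le LK+\log2$. So each exposed pair is misordered with conditional probability at least $\xi=e^{-C(L\theta^2+1)}$, independently of the others. Therefore $\delta\ge0.8(1-e^{-N\xi/2})$. As $\delta\le1/2$, this implies $\xi\le Ce^{-a}$. So $L\theta^2\ge ca$, which gives \eqref{eq:rho}.

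Now let $\pi_t=\mathrm{id}$ for $t\ge m$, and obtain $\pi_0$ by moving item $1$ just behind item $\kappa+1$. This stream is in $\cE(k,m)$. For $i=\kappa+1$ and $j=1$, Lemma~\ref{lem:gap} and \eqref{eq:rho} give
\[
\E Z\le C\theta w-\rho^m\kappa\theta w/16,\qquad\operatorname{Var}Z\le128w^2(1-\rho)\le C\theta^2w^2/a .
\]
If $\rho^m\kappa$ exceeded a large constant $C_2$, we would have $\E Z\le-\theta w$. Chebyshev's inequality would then give $P(Z\ge0)\le C/a<1/2$, a contradiction. Hence $m\log(1/\rho)\ge\log(\kappa/C_2)$. By \eqref{eq:rho}, $\log(1/\rho)\le C\theta^2/a$ for large $a$. This proves (ii) when $\kappa\ge C_2^2$. For smaller $\kappa$, Theorem~\ref{thm:lower} already gives $m\ge ca/\theta^2\ge cW_k$.
\end{proof}

For a single adjacent swap, part (i) replaces \eqref{eq:old} by $O(\theta^{-2}\log(n/\delta))$, for the same algorithm and for the whole ranking. For arbitrary drifts and fixed $\theta$ and $\delta$, uBorda needs order $\log^2n$ rankings, whereas bMajority needs order $\log n$.

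\section{CONCLUSIONS}\label{sec:concl}

We have determined, to first order, the number of Mallows rankings needed to recover from a drift of any size. It is set by two requirements: about $n$ adjacent pairs that did not change must not be reversed, and up to $k$ pairs that did change must not be missed. A backward sequential test meets both for every $k$ at once, and a short Borda count lets it run in linear memory. We have also found the order of the recovery time of uBorda.

Our results are theoretical. The constants in $R$ and $a_0$ are large and have not been optimized, and we make no claim about performance on small instances. Open questions include the second-order term of the recovery time, the cost of an unknown $\theta$ when $n$ is fixed, and the corresponding thresholds for other distances and for partial rankings.

\end{document}
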